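# Decoupling of Ordered Eigenvalues: Covariance and Mutual Information in β-Ensembles with a Uniformly Convex Polynomial Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ points drawn from a $\beta$-ensemble with any $\beta>0$ and any uniformly convex polynomial potential, and denote their order statistics by $X_{(1)}\le\dots\le X_{(n)}$. The first part of the paper finds the leading term of the covariance of $X_{(r)}$ and $X_{(m)}$ for every sequence of ranks $r<m$ such that $\nu=\min(m,n+1-r)\to\infty$. This excludes only pairs that stay at a bounded distance from the same end of the sample. The second part studies the mutual information. It is shown to vanish if and only if $\log(m-r)/\log\nu\to1$, a criterion that involves neither $\beta$ nor the potential. When it vanishes, its exact rate is half the squared correlation, multiplied by a universal Fisher information factor for each extreme rank. In particular, two distinct sample quantiles decouple at rate $1/\log^2n$, whereas for continuous i.i.d. samples they never decouple.

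## I. Introduction

Consider a random vector $(X_1,\dots,X_n)$ with density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\,\exp\Big(-\frac{\beta n}{2}\sum_{i}V(x_i)\Big).\tag{1}$$
Throughout, $\beta>0$ is fixed and $V$ is a fixed polynomial with $\inf V''>0$. For quadratic $V$ and $\beta=1,2,4$, this is the spectrum of a Gaussian random matrix. We ask how much the order statistic $X_{(r)}$ reveals about $X_{(m)}$ as $n\to\infty$.

Dytso, Cardone and Rush [1] answered this question for i.i.d. samples with an invertible cdf. They found a distribution-free formula for the mutual information, derived decoupling rates in five regimes, and compared these with the rates of the covariance. Their analysis rests on the explicit joint density of two order statistics, which is unavailable under (1).

The paper is organized as follows. Section II determines the covariance at all separations, in the bulk, at the edges and in between. Section III characterizes decoupling and gives its rate in every regime. The proofs, given in the appendices, have two main components. One is a local limit theorem for a random walk that represents the covariance. Its errors depend on the separation $m-r$ rather than on $n$. The other uses total positivity to turn covariance estimates into estimates of the joint density.

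**Related Work.** Johansson [2] identified the logarithmic covariance of smooth linear statistics. Joint central limit theorems for individual eigenvalues were proved by Gustavsson [3] for the Gaussian unitary ensemble (GUE) and by Bourgade, Mody and Pain [4] for general $\beta$ and $V$; see also [5] for recent work on individual eigenvalues. These theorems identify correlations of order one, but not the size of a vanishing correlation. Bourgade, Erdős and Yau [6] used power-law decay of correlations near the edge, and gave a heuristic derivation of its order for the GUE [6, App. E]. The two extreme GUE eigenvalues are asymptotically independent [7], and Bornemann [8] computed the first correction.

The random walk representation is due to Helffer and Sjöstrand and to Naddaf and Spencer [9], and was applied to log-gases in [6], [10]. Its homogenization to a Chebyshev kernel appears in [11]. Testing it against resolvents along characteristics is an idea of Bourgade [12]. Log-concavity and positive association of ordered eigenvalues were exploited in [13].

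**Notation.** For ranks $r<m$, which may depend on $n$, we put
$$d=m-r,\qquad \nu=\min(m,n+1-r),\qquad \hat\imath=\min(i,n+1-i).$$
Thus $\nu=d+\min(\hat r,\hat m)$ and $\hat r,\hat m\le\nu$. We write $\sim$ for a ratio tending to one and $\asymp$ for a ratio bounded above and below. Constants $c,C>0$ never depend on $n$ or on the ranks. An event is *$L$-likely* if its probability is at least $1-Ce^{-L^c}$. Divided differences are denoted by $\varphi[x,y]$ and $\varphi[x,x,y]$. The Fisher information of a random variable with density $p$ is $J=\int p'^2/p$.

## II. The Covariance of Ordered Eigenvalues

### A. Preliminaries

After an affine change of variable, the equilibrium density $\rho$ is supported on $[-1,1]$. Let $\mathfrak m(z)=\int\rho(x)(x-z)^{-1}dx$ and $\mathfrak m_n(z)=n^{-1}\sum_i(X_i-z)^{-1}$. We use the following known results.

**(F1)** [4, Sec. 2.1] We have $\rho(x)=\pi^{-1}S(x)\sqrt{1-x^2}$, where $S$ is a polynomial with $\inf_{\mathbb R}S>0$. On $(-1,1)$, $V'(x)/2=\mathrm{p.v.}\!\int\rho(y)(x-y)^{-1}dy$.

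**(F2)** [4, Thm. 1.1 and Rem. 1.2] For $q\ge1$ and $\eta=\operatorname{Im}z>0$,
$$\|\mathfrak m_n(z)-\mathfrak m(z)\|_q\le \frac{Cq^2}{n\min(\eta,1)}.$$
The cited statement is for small $\eta$, and Poisson's formula extends it to larger $\eta$.

**(F3)** [14] Let $e_\pm=(\sqrt2\,S(\pm1)\,n)^{-2/3}$. Each of the sequences $((1+X_{(k)})/e_-)_k$ and $((1-X_{(n+1-k)})/e_+)_k$ converges in finite-dimensional distributions to the eigenvalues $\Lambda_1<\Lambda_2<\dots\to\infty$ of the stochastic Airy operator. Their law depends only on $\beta$.

**(F4)** The density of the ordered sample is log-concave and multivariate totally positive of order two, and marginals inherit both properties [15], [16]. We also use these facts about log-concave laws in dimension at most two [16].

- If $\mathbb P(|Y|\le b)\ge2/3$, then $\|Y\|_q\le Cqb$ (Borell's lemma).
- The entropy equals $\frac12\log\det\mathrm{Cov}+O(1)$.
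- Centered laws with covariance bounded above and below have densities at most $Ce^{-c|x|}$, and at least $c$ at the origin. For such laws, weak convergence implies convergence of densities in $L^1$, of moments and of entropies.

Let $\gamma_i=\cos\theta_i$ be the quantile of $\rho$ of order $(i-\frac12)/n$, so that $\sin\theta_i\asymp(\hat\imath/n)^{1/3}$. The local spacing is of order $\Delta_i=1/(n\sin\theta_i)$. The following lemma is proved in Appendix A.

**Lemma 1.** *(a) For all $i$ and $q\ge1$, $\|X_{(i)}-\gamma_i\|_q\le Cq\,\Delta_i\log(2\hat\imath)$.*

*(b) If $\hat r$ is large and $d\le\hat r^{1/2}$, then $\mathrm{Var}(X_{(m)}-X_{(r)})\le C\Delta_r^2(\log d+\sqrt{\log\hat r})$.*

### B. Large Sample Size Asymptotics of the Covariance

Define
$$w=\sqrt{\frac{(1+\gamma_r)(1-\gamma_m)}{(1-\gamma_r)(1+\gamma_m)}},\qquad \Gamma_{rm}=\Gamma_{mr}=\frac{\log\frac{1+w}{1-w}}{\beta\pi^2n^2\rho(\gamma_r)\rho(\gamma_m)}.$$

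**Theorem 1.** *Under (1), for every sequence of ranks with $\nu\to\infty$,*
$$\mathrm{Cov}(X_{(r)},X_{(m)})\sim\Gamma_{rm}.\tag{2}$$
*Moreover, if $\hat\imath\to\infty$, then the standardized $X_{(i)}$ is asymptotically normal and*
$$\mathrm{Var}(X_{(i)})\sim v_i^2:=\frac{\log\hat\imath}{\beta\pi^2n^2\rho(\gamma_i)^2}.\tag{3}$$

**Remark 1.** The divergence of $\nu$ may be arbitrarily slow. For $1\ll r\ll m\ll n$, the correlation is asymptotic to $2(r/m)^{1/3}/\sqrt{\log r\log m}$. This is the exact law of correlation decay near the edge.

Theorem 1 is derived in Appendix C from the next result, which is proved in Appendix B. We call a sequence of pairs of ranks *separated* if $\nu\to\infty$ and $d\ge\nu^\delta$ for some fixed $\delta>0$.

**Proposition 1.** *Let $(r,m)$ be separated, and write $X=X_{(r)}$, $X'=X_{(m)}$, $\Gamma=\Gamma_{rm}$. The following hold for smooth Lipschitz functions, with supremum norms.*

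*(a)* $\mathrm{Cov}(f(X),g(X'))=\Gamma\big[\mathbb Ef'(X)\,\mathbb Eg'(X')+o(1)\|f'\|\|g'\|+O(\Gamma)\|f''\|\|g''\|\big]$.

*(b) Suppose that $0<\Phi,\Psi\le1$, $|\Phi'|\le B_1\Phi$, $|\Psi'|\le B_2\Psi$ and $B_1B_2\Gamma\le c$. If $|f'|\le\Phi$ and $|g'|\le\Psi$, then*
$$|\mathrm{Cov}(f(X),g(X'))|\le C\Gamma\big(\mathbb E\Phi(X)\,\mathbb E\Psi(X')+e^{-d^c}\big).$$

*(c) If $F=F(X_{(i_1)},X_{(i_2)})$ and each $i_l$ is separated from $i$, then*
$$\mathrm{Cov}(F,X_{(i)})=\sum_l\Gamma_{i_li}\big(\mathbb E\partial_lF+o(1)\|\partial_lF\|\big).$$

## III. The Mutual Information of Ordered Eigenvalues

### A. A Distribution-Free Criterion for Decoupling

Let $\kappa$ be the correlation of $X_{(r)}$ and $X_{(m)}$. Put $j_k=\mathrm{Var}(\Lambda_k)J(\Lambda_k)$ and $j_\infty=1$. The proof of the next theorem, in Appendix D, also shows that $j_k<\infty$.

**Theorem 2.** *Under (1), let $n\to\infty$ and $I=I(X_{(r)};X_{(m)})$.*

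1. *$I\to0$ if and only if $\log d/\log\nu\to1$.*
2. *If $\nu\to\infty$ and $\log d/\log\nu\to\alpha\in[0,1]$, then $\kappa\to1-\alpha$ and $I\to-\frac12\log(\alpha(2-\alpha))\in[0,\infty]$.*
3. *If $\nu\to\infty$ and each of $\hat r,\hat m$ is constant or tends to infinity, then*
$$I\sim-\frac{j_{\hat r}\,j_{\hat m}}{2}\log(1-\kappa^2),\tag{4}$$
*where a diverging subscript is read as $\infty$.*

Every sequence of ranks with $\nu\to\infty$ has a subsequence covered by part 3, and $\kappa$ is determined to leading order by (2), (3) and (F3).

### B. Rates of Decoupling

Substitution in (4) gives the following rates.

**Corollary 1.** *Under (1):*

1. *(Quantile vs. quantile.) If $r/n$ and $m/n$ have distinct limits in $(0,1)$, then*
$$I\sim\frac{1}{2\log^2n}\log^2\frac{1+w}{1-w}.$$
2. *(Intermediate ranks.) If $1\ll r\ll m\ll n$, then*
$$I\sim\frac{2(r/m)^{2/3}}{\log r\,\log m}.$$
3. *(Extreme vs. non-extreme.) If $r$ is fixed and $\hat m\to\infty$, then*
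$$I\sim\frac{J(\Lambda_r)\,e_-}{\beta\log\hat m}\cdot\frac{1-\gamma_m}{1+\gamma_m}.$$
*For $m=o(n)$, this is asymptotic to $2J(\Lambda_r)/(\beta(3\pi m/2)^{2/3}\log m)$.*
4. *(Opposite extremes.) If $r$ and $k=n+1-m$ are fixed, then $I\sim J(\Lambda_r)J(\Lambda_k)\,e_-e_+/(2\beta^2)$.*

| Ranks | Continuous i.i.d. sample [1] | Model (1) |
|---|---|---|
| Fixed, opposite ends | $n^{-2}$ | $n^{-4/3}$ |
| Extreme and quantile | $n^{-1}$ | $n^{-2/3}/\log n$ |
| Two quantiles | No decoupling | $1/\log^2n$ |
| Fixed, same end | No decoupling | No decoupling |

*Table I. Order of the mutual information.*

**Remark 2.** The rate in Case 2 depends on neither $\beta$ nor $V$. When $\alpha=0$ in Theorem 2, formula (4) expresses the divergence of $I$ through $1-\kappa$, whose exact order we do not determine.

## Appendix A: Proof of Lemma 1

For $z=E+i\eta$, let $\xi_z(x)=\eta^2/|x-z|^2$. Then $\sum_i\xi_z(X_i)=n\eta\operatorname{Im}\mathfrak m_n(z)$. If $E=\cos\theta$ and $\eta\le C$, then (F1) and (F2) give
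$$\Big\|\sum_i\xi_z(X_i)\Big\|_2\le C+Cn\eta(\sin\theta+\sqrt\eta).\tag{5}$$

*(a)* Let $A_z(x)=\pi^{-1}\arg(z-x)$ and $F(z)=\sum_iA_z(X_i)-n\int A_z\rho$. By (F2), $\|\nabla F(z)\|_2\le C/\eta$ for bounded $\eta$. Expanding the arctangent gives
$$|2A_{E+i\eta}(x)-A_{E+2i\eta}(x)-\mathbf 1_{x>E}|\le C\xi_{E+i\eta}(x).$$
Take $(E,\eta)=(\gamma_l,\Delta_l)$ with $l\ge n/2$, or $(E,\eta)=(1,n^{-2/3})$. In both cases, (5) shows that
$$\#\{i:X_i>E\}-n\int_E^1\rho=2F(E+i\eta)-F(E+2i\eta)+O_{L^2}(1).$$
The four complex points involved are joined by paths with $\int|dz|/\operatorname{Im}z\le C\log(2\hat l)$. The count above $1$ is tight by (F3). Hence, with probability at least $9/10$, the count above $\gamma_l$ is within $C\log(2\hat l)$ of $n-l$. The case $l<n/2$ is symmetric.

For large $\hat\imath$, apply this with $l=i\pm\lceil C'\log\hat\imath\rceil$. For bounded $\hat\imath$, use (F3). In both cases $|X_{(i)}-\gamma_i|\le C\Delta_i\log(2\hat\imath)$ with probability at least $4/5$, and Borell's lemma finishes the proof.

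*(b)* Let $(\log\hat r)^{1/4}\le\ell\le10\hat r^{1/2}$. We have
$$\mathbf 1_{|x-E|\le K\eta}\ge\xi_{E+i\eta}(x)-2K^{-2}\xi_{E+iK\eta}(x).$$
Take $K$ to be a large constant, and note that $\operatorname{Im}\mathfrak m\asymp\sin\theta_r$ within distance $O(\hat r^{1/2}\Delta_r)$ of $\gamma_r$. By (F2), a given interval of length $C\ell\Delta_r$ in this region is $\ell$-likely to contain $\ell$ points.

Let $|i-r|\le10\hat r^{1/2}$. By (a), with probability at least $9/10$, $X_{(i)}$ lies in one of $\log^2\hat r$ consecutive such intervals. A union bound and Borell's lemma give $\|X_{(i+\ell)}-X_{(i)}\|_2\le C\ell\Delta_r$.

Starting from $\{r\}$, form consecutive blocks of indices of sizes $1,2,4,\dots$, and stop at the first size that is at least $d$. Do the same from $\{m\}$, and link the two last blocks. The averages of a vector $u$ over two linked blocks $\mathcal B,\mathcal B'$ satisfy
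$$(\bar u_{\mathcal B}-\bar u_{\mathcal B'})^2\le\frac{D^2}{|\mathcal B||\mathcal B'|}\sum_{i\in\mathcal B,\,l\in\mathcal B',\,i\ne l}\frac{(u_i-u_l)^2}{(X_{(i)}-X_{(l)})^2},$$
where $D$ is the diameter of their points. Each pair $(i,l)$ is used a bounded number of times, and the Hessian form of the negative log-density dominates $\beta$ times the sum over all pairs. The Cauchy–Schwarz and Brascamp–Lieb [17] inequalities therefore bound the variance by
$$C\sum_{\text{links}}\frac{\mathbb ED^2}{|\mathcal B||\mathcal B'|}\le C\Delta_r^2\sum_{k\le1+\log_2d}\frac{(2^k+(\log\hat r)^{1/4})^2}{4^k}.\qquad\blacksquare$$

## Appendix B: Proof of Proposition 1

Fix $T\ge\pi$. Constants may depend on $T$ and on the fixed exponents $\delta,\varepsilon$. The value of $\delta$ may decrease from step to step.

### A. The Limiting Kernel

For $y=\cos\theta$ and $z=\cos(\theta-i\tau)$, put
$$k_\tau(y,x)=\frac{\sinh\tau}{|x-z|^2}=\frac1{\sin\theta}\operatorname{Im}\frac1{x-z}.$$
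For $|x|\le1$ this equals $2\sum_{l\ge1}e^{-l\tau}U_{l-1}(x)U_{l-1}(y)$, where $U_l$ are the Chebyshev polynomials of the second kind. With $a_i=1/S(\gamma_i)$, this expansion yields
$$\int k_s(y,x)k_t(x,y')\frac{\rho(x)}{S(x)}dx=k_{s+t}(y,y'),\qquad\int k_\tau(y,x)\rho(x)dx=S(y)+O(\tau),\tag{6}$$
$$\Gamma_{rm}=\frac{a_ra_m}{\beta n^2}\int_0^\infty k_t(\gamma_r,\gamma_m)\,dt.\tag{7}$$

Define $\mathcal L\varphi(x)=\int\varphi[x,x,y]\rho(y)dy-\frac12(V'\varphi)'(x)$. By (F1), on $(-1,1)$ this is minus the derivative of $\mathrm{p.v.}\!\int\varphi(y)\rho(y)(x-y)^{-1}dy$. Hence $\mathcal L(U_{l-1}/S)=-lU_{l-1}$, and
$$\mathcal L\big(k_\tau(y,\cdot)/S\big)=\partial_\tau k_\tau(y,\cdot).\tag{8}$$
By analyticity, (8) holds on all of $\mathbb R$.

Let $N_i(D)=nD(D+\sin\theta_i)^2$, so that $|i-l|\asymp N_i(|\theta_i-\theta_l|)$. We have the factorization
$$|\gamma_i-z|^2=(\cosh\tau-\cos(\theta-\theta_i))(\cosh\tau-\cos(\theta+\theta_i)).$$
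For bounded $\tau$ and $D=\tau+|\theta-\theta_i|$, it gives
$$|\gamma_i-z|\asymp D(D+\sin\theta_i),\qquad k_\tau(y,\gamma_i)\asymp\frac{n\tau}{D\,N_i(D)}.\tag{9}$$
It also shows that the derivatives of $\log k_\tau$ in $\tau$ and in both angles are $O(1/\tau)$.

Since $\sin\theta_i\ge cn^{-1/3}$, we get $|\gamma_i-z|\ge c\Delta_iN_i(D)^{2/3}$ whenever $N_i(D)\ge c$. Also $N_i(D)\ge L:=n\tau\sin^2\theta$. So if $L\ge c\,\hat\imath^\delta$, Lemma 1(a) shows that it is $L$-likely that
$$|X_{(i)}-z|=(1+O(L^{-1/3}))\,|\gamma_i-z|.\tag{10}$$
With $t_0=|\theta_r-\theta_m|$, the same estimates and (7) give
$$\Gamma_{rm}\ge\frac{ct_0}{nd}\ge c\,d^{-2/3}\Delta_r\Delta_m,\qquad\gamma_m-\gamma_r\ge c\,d^{2/3}(\Delta_r+\Delta_m).\tag{11}$$

### B. Random Walk Representation

To prevent collisions when $\beta<1$, we use the Hamiltonian
$$H_\omega(x)=\frac{\beta n}2\sum_iV(x_i)+\beta\sum_{i<l}\Big(-\log(x_l-x_i)+\frac{\omega}{x_l-x_i}\Big)$$
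on $x_1<\dots<x_n$. For fixed $n$ and small $\omega$, its Gibbs law has density at most $2$ relative to the original law. So (F2) and Lemma 1(a) remain valid.

For any polynomial weight $W$, we have $\mathbb E[W\sum_{i<l}\omega(x_l-x_i)^{-2}]\to0$ as $\omega\to0$. This follows by dominated convergence, because $\omega v^{-2}e^{-\beta\omega/v}\le C/v$ and $v^{\beta-1}$ is integrable at zero. We take $\omega$ so small that such expectations are below $e^{-n}$. Our bounds are uniform in these $\omega$, and we let $\omega\to0$ at the end.

Let $x(t)$ be the stationary reversible diffusion
$$dx_i=\sqrt{2a_i/(\beta n)}\,dB_i-\frac{a_i}{\beta n}\partial_iH_\omega\,dt.$$
It never leaves the open chamber, since the cutoffs $\chi(H_\omega/K)$ tend to one and their Dirichlet energy tends to zero. Let $a=\operatorname{diag}(a_i)$ and $\mathcal H=\nabla^2H_\omega/(\beta n)$, so that
$$\langle u,\mathcal Hu\rangle=\frac12\sum_iV''(x_i)u_i^2+\frac1n\sum_{i<l}\Big(\frac1{(x_l-x_i)^2}+\frac{2\omega}{(x_l-x_i)^3}\Big)(u_i-u_l)^2.$$
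Define $P(s,t)$ by $\partial_tP=-a\mathcal H(x(t))P$ and $P(s,s)=a$. It has the following properties.

- Its entries are nonnegative, and $P(0,t)=P(s,t)a^{-1}P(0,s)$.
- The row sums of $Pa^{-1}$ and the column sums of $a^{-1}P$ are at most $e^{-c(t-s)}$.
- Time reversal transposes it.

By convexity, the stochastic flow contracts the norm $(\sum u_i^2/a_i)^{1/2}$, and its Jacobian is $Pa^{-1}$. Differentiating the semigroup therefore gives, for smooth Lipschitz $f,g$,
$$\mathrm{Cov}\big(f(x(0)),g(x(s))\big)=\frac1{\beta n}\int_s^\infty\mathbb E\big\langle\nabla g(x(t)),P(0,t)\nabla f(x(0))\big\rangle dt.\tag{12}$$
Below, $u_i(t)=P_{ir}(0,t)$.

### C. Step 1: Local Averages

*Claim. Let $t,\tau\le T$, $y=\cos\theta$ and $L=n\tau\sin^2\theta\ge\hat r^\delta$. It is $L$-likely that*
$$\sum_iu_i(t)\,k_\tau(y,x_i(t))=(1+O(L^{-1/4}))\,a_rk_{t+\tau}(y,\gamma_r).\tag{13}$$

For $s\le t$, let $\psi=k_{\tau+t-s}(y,\cdot)$, with pole $z=E+i\eta$, where $\eta=\sin\theta\sinh(\tau+t-s)$. Put $R=1/S$, $\varphi=R\psi$ and
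$$Z(s)=\sum_ia_i^{-1}u_i(s)\varphi(x_i(s)).$$
We have $|\varphi'|\le C\varphi/\eta$, $|\varphi''|\le C\varphi/\eta^2$ and $|\partial_\tau\psi|\le C\psi/\eta$. Let $\zeta$ be the empirical measure minus $\rho$. By Itô's formula and (8), the drift of $Z$ is $\sum_iu_iG_i$, where
$$G_i=\int\varphi[x_i,x_i,v]\,\zeta(dv)+\Big(1-\frac{S(\gamma_i)}{S(x_i)}\Big)\partial_\tau\psi(x_i)+O\Big(\frac{|\varphi''(x_i)|}n+\|\varphi'\|\sum_{l\ne i}\frac{\omega}{(x_l-x_i)^2}\Big).$$
By our choice of $\omega$ and Markov's inequality, it is $n$-likely that the last term contributes at most $1/n$ to $\log Z$.

The Leibniz rule reads
$$\varphi[x,x,v]=R(x)\psi[x,x,v]+R'(x)\psi[x,v]+h(v)\psi(v),\qquad h(v)=R[x,x,v].$$
The integrals of $\psi[x,x,\cdot]$ and $\psi[x,\cdot]$ against $\zeta$ are at most $|\mathfrak m_n-\mathfrak m|(z)/\sin\theta$ times $|x-z|^{-2}$ and $|x-z|^{-1}$, respectively. For the last term, Taylor's formula at $E$ shows that
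$$h(v)\operatorname{Im}\frac1{v-z}-h(E)\operatorname{Im}\frac1{v-z}-\eta h'(E)\operatorname{Re}\frac1{v-z}$$
is $C$-Lipschitz in $v$, uniformly in $x$. Its integral against $\zeta$ is thus $O(\mathcal M)$, where $\mathcal M=n^{-2/3}+\max_i|x_i-\gamma_i|$. Apart from the $\omega$ term, we obtain
$$\max_i\frac{|G_i|}{\varphi(x_i)}\le\frac{C(1+\mathcal M)^C}{\eta}\Big(|\mathfrak m_n-\mathfrak m|(z)+\frac1{n\eta}+\mathcal M\Big).$$

Lemma 1(a) gives $\|\mathcal M\|_q\le Cqn^{-3/5}$. Moreover, $\int ds/(n\eta^2)\le1/L$. Since $\sin\theta\ge c\sqrt{L/n}$, we also have $\int n^{-3/5}ds/\eta\le CL^{-1/2}$. By (F2) and stationarity, the time integral of the last display has $L^q$ norm at most $Cq^CL^{-1/2}$. The martingale part of $\log Z$ has quadratic variation at most $C\int ds/(n\eta^2)\le C/L$.

Taking $q=L^c$, it is $L$-likely that $Z(t)/Z(0)=1+O(L^{-1/4})$. Finally, $Z(0)=R(x_r)k_{t+\tau}(y,x_r)$. The bound on $\mathcal M$ and (10) give (13).

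### D. Step 2: A Pointwise Bound

*Claim. Let $t\le T$, $\varepsilon\in(0,\frac12)$ and $N=N_r(t+|\theta_i-\theta_r|)\ge\hat r^\delta$. It is $N$-likely that*
$$u_i(t)\le CN^{-1+\varepsilon}.\tag{14}$$

Put $L=N^\varepsilon$. Let $\theta$ be the angle nearest to $\theta_i$ with $\sin\theta\ge(L/n)^{1/3}$, and let $\tau=L/(n\sin^2\theta)$. Then $\tau\le\sin\theta$ and $|\theta-\theta_i|\le C\tau$. Since $\hat\imath\le\hat r+CN$, (10) applies and gives $k_\tau(y,x_i(t))\ge cn/L$. By (9), the right side of (13) is at most $Cn/N$. All terms on the left are nonnegative, so (14) follows.

### E. Step 3: A Local Limit Theorem

Regard $u(s)$ as a step function on the $n$ quantile cells of $\rho$.

*Claim. If $t\le T$ and $N=N_r(t)\ge\hat r^\delta$, it is $N$-likely that*
$$\frac3t\int_{t/3}^{2t/3}\big\|nu(s)-a_rk_s(\gamma_r,\cdot)/S\big\|_{L^2(\rho)}^2\,ds\le CnN^{-1-1/12}.\tag{15}$$

We may assume that $N$ is large. Let $M=N^{1/10}$, $\tau=t/M$ and $\varepsilon=1/100$. Define the window $\mathcal W=\{i:|\theta_i-\theta_r|\le Mt\}$, which has at most $CM^3N$ elements.

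For $s\in[t/3,2t/3]$, the parameter in (14) is at least $c\max(N,|i-r|)$. So it is $N$-likely that (14) holds for all $i$ at once. Outside $\mathcal W$, both functions in (15) are then at most $Cn(MN)^{-1+\varepsilon}$. Their $L^1$ norms are bounded, so this region contributes at most $Cn(MN)^{-1+\varepsilon}$.

For $i\in\mathcal W$, let $y_i=\cos\theta_i'$, where $\theta_i'$ is the angle nearest to $\theta_i$ with $\sin\theta'_i\ge\tau$. Considering separately $\sin\theta_r\ge4Mt$ and its complement, we find
$$n\tau\sin^2\theta_i'\ge cN/M^5=cN^{1/2}.$$
Let $\bar u_i=\sum_l\pi_{il}u_l$, where $\pi_{il}$ are probability weights proportional to $k_\tau(y_i,x_l(s))$. For each $s$, the following are $N$-likely to hold for all $i\in\mathcal W$.

- The normalizing sum is $nS(y_i)(1+O(1/M))$, by (F2) and (6).
- For $x$ in the $i$th cell, $n\bar u_i=(1+O(1/M))\,a_rk_s(\gamma_r,x)/S(x)$. This follows from (13) and the derivative bounds on $\log k_s$, as the cell has angular width $O(\tau)$.
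- We have $\pi_{il}\le C\tau/(n(x_i-x_l)^2)$. Indeed, (10) gives $|x_i-z|\le C\operatorname{Im}z$ for the pole $z$ of $k_\tau(y_i,\cdot)$, and hence $|x_i-x_l|\le C|x_l-z|$.

The last item and Jensen's inequality give $\sum_{\mathcal W}(u_i-\bar u_i)^2\le C\tau\langle u,\mathcal Hu\rangle$. The identity $\partial_s\sum_iu_i^2/a_i=-2\langle u,\mathcal Hu\rangle$ and (14) give
$$\int_{t/3}^{2t/3}\langle u,\mathcal Hu\rangle\,ds\le C\max_iu_i(t/3)\le CN^{-1+\varepsilon}.$$
Thus the window contributes at most $CnN^{-1+\varepsilon}/M$. By Fubini's theorem and Markov's inequality, it is $N$-likely that the exceptional times $s$ form a fraction at most $N^{-3}$. At those times the integrand is at most $Cn$. This proves (15).

Now apply (15) also to the $m$th row of $P(s,t)$, by time reversal. Average $P(0,t)=P(s,t)a^{-1}P(0,s)$ over $s$, and use the Cauchy–Schwarz inequality and (6). If $N=\min(N_r(t),N_m(t))\ge\max(\hat r,\hat m)^\delta$, it is then $N$-likely that
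$$\mathcal E_t:=|nP_{mr}(0,t)-a_ra_mk_t(\gamma_r,\gamma_m)|\le CnN^{-1-1/24}.\tag{16}$$

### F. Step 4: Integration in Time

Recall that $N_r(t_0)\asymp N_m(t_0)\asymp d$, and let $t_1=t_0d^{-1/100}$. We bound $\mathcal E_t$ by a deterministic function on an event $\Omega_t$, as follows.

- For $t\le t_1$, (14) and (9) give $\mathcal E_t\le Cnd^{-1+1/200}$ on a $d$-likely event.
- For $t_1\le t\le t_0$, (16) applies with $N\ge cd^{0.97}$.
- For $t_0\le t\le T$, (16) applies with $N\ge cdt/t_0$.
- For $t\ge T$, (16) at time $1$ shows that $\max_inu_i(1)\le C$ is $n$-likely. The row sum bound then gives $\mathcal E_t\le Ce^{-ct}$, with constants independent of $T$.

By (11), $n^2\Gamma\ge cnt_0/d\ge c$. So the integral of these bounds is at most $(o(1)+Ce^{-cT})\,n^2\Gamma$. Off $\Omega_t$ we use $P_{mr}\le Ce^{-ct}$, and the probability bounds give
$$\frac1n\int_0^\infty\mathbb E\big[P_{mr}(0,t)\mathbf 1_{\Omega_t^c}\big]dt\le\frac{Ct_0}{n}e^{-d^c}\le C\Gamma e^{-d^{c'}}.$$
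Since $T$ is arbitrary, $\int\mathbb E\mathcal E_t\,dt=o(n^2\Gamma)$. Together with (7) and (12), this proves (c).

The same bounds show that, for every lag $s\ge0$,
$$|\mathrm{Cov}(f(x_r(0)),g(x_m(s)))|\le C\Gamma\Big(\sup_t\mathbb E|f'(x_r(0))g'(x_m(t))|+e^{-d^c}\|f'\|\|g'\|\Big).\tag{17}$$
For (a), replace $nP_{mr}$ by $a_ra_mk_t$ in (12), and apply (17) to $f'$ and $g'$.

For (b), let $A=\sup_t\mathbb E[\Phi(x_r(0))\Psi(x_m(t))]$. Applied to $\Phi$ and $\Psi$, (17) gives
$$A\le\mathbb E\Phi\,\mathbb E\Psi+C\Gamma B_1B_2(A+e^{-d^c}).$$
Hence $A\le2\,\mathbb E\Phi\,\mathbb E\Psi+e^{-d^c}$, and (17) applied to $f,g$ proves (b). $\blacksquare$

## Appendix C: Proof of Theorem 1

We have $d\asymp nt_0(t_0+\sin\theta_r)^2$ and $\nu\asymp n(t_0+\sin\theta_r)^3$. Therefore
$$\log\frac{1+w}{1-w}=\log\frac{\sin((\theta_r+\theta_m)/2)}{\sin(t_0/2)}=\log\frac\nu d+O(1).\tag{18}$$

Let $\hat\imath\to\infty$, fix $\delta\in(0,\frac12)$, and put $i'=i+\lceil\hat\imath^\delta\rceil$. Proposition 1(a), (18) and Lemma 1(b) give
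$$\mathrm{Cov}(X_{(i)},X_{(i')})=(1-\delta+o(1))v_i^2,\qquad\mathrm{Var}(X_{(i')}-X_{(i)})\le(C\delta+o(1))v_i^2,$$
with $C$ independent of $\delta$. Letting $\delta\to0$ proves (3).

Let $Y$ be the standardized $X_{(i)}$, and let $f\in C_c^\infty$. In $\mathrm{Cov}(f(Y),X_{(i)})$, replace the second argument by $X_{(i')}$. Proposition 1(a) gives
$$\mathbb E[Yf(Y)]=\mathbb Ef'(Y)+O(\sqrt\delta)+o(1).$$
Every limit law thus satisfies Stein's identity and is standard normal.

To prove (2), pass to a subsequence with $\log d/\log\nu\to\alpha$. If $\alpha>0$, use Proposition 1(a). If $\alpha=0$, Lemma 1(b) and (3) show that the covariance is asymptotic to $v_r^2$. By (18), so is $\Gamma_{rm}$. $\blacksquare$

## Appendix D: Proof of Theorem 2

### A. A Lower Bound on the Tails

Let $\sigma_i=\Delta_i\sqrt{\log(2\hat\imath)}$. By (3) and Lemma 1(a), $\mathrm{Var}(X_{(i)})\le C\sigma_i^2$ for all $i$.

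**Lemma 2.** *For large $n$, all $i$ and $1\le v\le n^{1/50}$,*
$$\mathbb P\big(\pm(X_{(i)}-\mathbb EX_{(i)})\ge v\sigma_i\big)\ge e^{-Cv^{21}}.$$

*Proof.* We may take $v$ larger than any fixed constant. Apply the increasing map $x\mapsto x+h\xi(x)$ to every point, where $0\le\xi\le1$, $|h|\le1$ and $|h\xi'|\le\frac12$. Let $\mathcal D$ be the relative entropy of the new law with respect to the old one. Compute it by change of variables and expand in $h$. The linear term vanishes, because $\mathcal D\ge0$ for both signs of $h$. Hence
$$\mathcal D\le Ch^2\,\mathbb E\Big[\sum_{l,l'}\xi[X_l,X_{l'}]^2+n\sum_l\xi(X_l)\Big]+o(1),\tag{19}$$
where $o(1)$ accounts for the event $\max|X_l|>2$. Note that $|\xi_z[x,y]|\le\eta/(|x-z||y-z|)$.

If $\hat\imath\le v^{10}$, take $\xi=\xi_z$ with $\operatorname{Re}z=\gamma_i$, $\eta=v^7n^{-2/3}$ and $h=\pm\eta/2$. Then (5) and (19) give $\mathcal D\le Cv^{21}$.

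If $\hat\imath>v^{10}$, take $h=\pm4v\sigma_i$ and $\xi=K^{-1}\sum_{k=1}^K\xi_{z_k}$. Here $K=\lfloor\frac12\log_2\hat\imath\rfloor$, $\operatorname{Re}z_k=\gamma_i$, and $\eta_k=2^k\hat\imath^{1/2}\Delta_i$. For $k'\le k$,
$$\frac1{|x-z_k||x-z_{k'}|}\le C\sum_{p=k'}^k\frac{\xi_{z_p}(x)}{\eta_p\eta_k}.$$
By (5), the expectation in (19) is at most
$$\frac{C}{K^2\Delta_i^2}\sum_{k'\le k}2^{k'-k}(1+k-k')^2+\frac{Cn\hat\imath}K\le\frac C{K\Delta_i^2}.$$
So $\mathcal D\le Cv^2$.

In both cases, a point within $v\sigma_i$ of $\mathbb EX_{(i)}$ moves by at least $2v\sigma_i$. The event in the lemma therefore has probability at least $\frac12$ under the new law. By data processing, its original probability is at least $e^{-2(\mathcal D+\log2)}$. $\blacksquare$

In particular, $\mathrm{Var}(X_{(i)})\asymp\sigma_i^2$, and each $\Lambda_k$ is unbounded in both directions.

### B. Reduction to Vanishing Correlation

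We argue along subsequences. If $\nu$ is bounded, then $\log d/\log\nu$ stays away from $1$. The rescaled pair converges to two of the $\Lambda_k$. These are ordered and unbounded in both directions, so they are dependent. Lower semicontinuity gives $\liminf I>0$.

Now let $\nu\to\infty$ and $\log d/\log\nu\to\alpha$. If $d\le\nu/2$, then $\hat r\asymp\hat m\asymp\nu$, and Theorem 1 with (18) gives $\kappa\to1-\alpha$. If $d>\nu/2$, then $\alpha=1$ and (18) is bounded. In that case either one of $\hat r,\hat m$ diverges, or the ranks are at opposite ends and $w\to0$. Either way, $\kappa\to0$.

If $\alpha=0$, then (F4) gives $I=-\frac12\log(1-\kappa^2)+O(1)$, which is (4).

If $0<\alpha<1$, let $Y,Z$ be the standardized variables. The argument of Appendix C, with $\delta<\alpha/2$ and Proposition 1(c), gives
$$\mathbb E[YF(Y,Z)]=\mathbb E\partial_1F+(1-\alpha)\mathbb E\partial_2F+o(1),$$
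and the symmetric identity for $Z$. So $(Y,Z)$ converges to a Gaussian pair with correlation $1-\alpha$. The entropies converge by (F4), which proves (4).

It remains to treat $\alpha=1$, where $\kappa\to0$.

### C. From Covariance to Information

Let $Y,Z$ be the standardized variables, with densities $p(y)$, $q(z)$ and joint density $p(y,z)$. They converge in law to $Y_\infty$ and $Z_\infty$. Each limit is standard normal or a standardized $\pm\Lambda_k$. We must show that
$$I/\kappa^2\to\tfrac12J(Y_\infty)J(Z_\infty).$$

Put $\lambda=\log(1/\kappa)$. The ranks are separated, and (11) gives $\lambda\le C\log d$. By (11) and Lemma 1(a), $p(y,z)>0$ on every centered square whose side is a fixed power of $\lambda$, for large $n$. Define
$$M(y,y';z,z')=\log\frac{p(y,z)\,p(y',z')}{p(y,z')\,p(y',z)}.$$
By total positivity, for $y'<y$ and $z'<z$ this is the mass of $[y',y]\times[z',z]$ under a *positive* measure.

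**Step 1: $|M|\le C\kappa L^{42}$ when all four arguments lie in $[-L,L]$ and $1\le L\le2\lambda^{43}$.**

Lemma 2 and log-concavity give $|(\log p)'|\le B/2$ on $[-L-1,L+1]$, where $B=CL^{21}$. Indeed, a steeper slope would make one of the tails beyond $\pm(L+2)$ too small. The same holds for $q$.

Fix a smooth bump $\chi\ge0$ supported in $[0,1]$. Put
$$f_\pm(y)=\chi(B(\pm y-L)),\qquad\Phi_\pm(y)=\operatorname{sech}(B(y\mp L)).$$
Then $|f_\pm'|\le CB\Phi_\pm$ and $|\Phi_\pm'|\le B\Phi_\pm$. Bounding $\log p$ by its tangent at $\pm L$ gives
$$\mathbb E\Phi_\pm(Y)\le Cp(\pm L)/B\le C\,\mathbb Ef_\pm(Y).$$
Moreover, $\mathbb Ef_\pm(Y)\ge e^{-CBL}\ge e^{-\lambda^C}$, and $e^{-2\lambda^C}\gg e^{-d^c}$. Since $\kappa B^2\to0$, Proposition 1(b) gives, for all four choices of signs,
$$\mathbb E[f_\pm(Y)f_\pm(Z)]=(1+O(\kappa B^2))\,\mathbb Ef_\pm(Y)\,\mathbb Ef_\pm(Z).$$

Let $M_L$ be the mass of $[-L,L]^2$. For $y_\pm,z_\pm$ in the supports of $f_\pm$, positivity of the measure gives
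$$p(y_+,z_+)p(y_-,z_-)\ge e^{M_L}p(y_+,z_-)p(y_-,z_+).$$
Integrating against the four bumps yields $e^{M_L}\le1+O(\kappa B^2)$, which proves the claim.

**Step 2: Domination of the density ratio.**

By total positivity, the conditional law of $Z$ is stochastically increasing in $y$. Hence $\mathbb P(Z>v\mid Y=y)\le\mathbb P(Z>v)/\mathbb P(Y>L)$ for $|y|\le L$, and similarly for the lower tail. With Lemma 2, this gives
$$\mathbb P(|Z|>v\mid Y=y)\le Ce^{CL^{21}-cv}.\tag{20}$$
The same holds with $Y$ and $Z$ exchanged.

Write $p(y,z)=p(y)q(z)(1+\kappa h_n(y,z))$. Let $Q_0=[-\lambda^2,\lambda^2]^2$ and $Q=[-\lambda^{43},\lambda^{43}]^2$. Integrating the definition of $M$ over $(y',z')\in Q$ gives
$$(1+\kappa h_n(y,z))\,\mathbb P((Y,Z)\in Q)=\iint_Qe^Mp(z'|y)\,p(y'|z)\,dy'dz'.$$
By (20), uniformly for $(y,z)\in Q_0$,
$$h_n(y,z)=\iint_Q\frac{e^M-1}{\kappa}\,p(z'|y)\,p(y'|z)\,dy'dz'+O(\kappa).\tag{21}$$
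Step 1 and (20) now show that
$$|h_n(y,z)|\le C(1+|y|+|z|)^C\quad\text{on }Q_0.\tag{22}$$

**Step 3: Identification of the limit.**

By Step 1 and Helly's theorem, $M/\kappa$ converges almost everywhere along a subsequence. In (21), large values of $(y',z')$ contribute uniformly little, by (20). On bounded sets, the conditional densities equal the marginal ones up to a factor $1+O(\kappa)$, and the marginals converge in $L^1$. Hence $h_n$ converges almost everywhere to some $h$ that obeys (22).

For $f,g\in C_c^\infty$, Proposition 1(a) gives, with $Y_\infty$ and $Z_\infty$ independent,
$$\mathbb E[h(Y_\infty,Z_\infty)f(Y_\infty)g(Z_\infty)]=\mathbb Ef'(Y_\infty)\,\mathbb Eg'(Z_\infty).$$
Choosing $g$ with $\mathbb Eg'(Z_\infty)=1$ shows that $Y_\infty$ has a square-integrable score, and the same holds for $Z_\infty$. The identity then says that $h$ is the product of the two scores. Thus $\mathbb Eh^2=J(Y_\infty)J(Z_\infty)<\infty$.

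**Step 4: Conclusion.**

With $\phi(t)=t\log t-t+1$, we have $I=\iint\phi(1+\kappa h_n)\,p\,q$. On $Q_0$, $\kappa h_n\to0$ uniformly. By (22) and the exponential bounds in (F4), the integral over $Q_0$ is $(\frac12\mathbb Eh^2+o(1))\kappa^2$.

The complement of $Q_0$ has probability $O(\kappa^{10})$ under both the joint and the product law. The joint density is bounded, and $\log p(Y)$ and $\log q(Z)$ have bounded second moments, again by (F4). By the Cauchy–Schwarz inequality, the complement contributes $O(\kappa^5)$.

The limit does not depend on the subsequence, so $I\sim\frac12j_{\hat r}j_{\hat m}\kappa^2$. This completes all three parts of Theorem 2. $\blacksquare$

## References

[1] A. Dytso, M. Cardone and C. Rush, "Measuring dependencies of order statistics: An information theoretic perspective," arXiv:2009.12337.

[2] K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," *Duke Math. J.*, 1998.

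[3] J. Gustavsson, "Gaussian fluctuations of eigenvalues in the GUE," *Ann. Inst. H. Poincaré Probab. Statist.*, 2005.

[4] P. Bourgade, K. Mody and M. Pain, "Optimal local law and central limit theorem for β-ensembles," *Commun. Math. Phys.*, 2022; arXiv:2103.06841.

[5] "Independent random variables, individual eigenvalues and spacings in beta ensembles," arXiv:2612.45702.

[6] P. Bourgade, L. Erdős and H.-T. Yau, "Edge universality of beta ensembles," *Commun. Math. Phys.*, 2014; arXiv:1306.5728.

[7] P. Bianchi, M. Debbah and J. Najim, "Asymptotic independence in the spectrum of the Gaussian unitary ensemble," arXiv:0811.0979.

[8] F. Bornemann, "Asymptotic independence of the extreme eigenvalues of GUE," arXiv:0902.3870.

[9] B. Helffer and J. Sjöstrand, "On the correlation for Kac-like models in the convex case," *J. Stat. Phys.*, 1994; A. Naddaf and T. Spencer, "On homogenization and scaling limit of some gradient perturbations of a massless free field," *Commun. Math. Phys.*, 1997.

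[10] L. Erdős and H.-T. Yau, "Gap universality of generalized Wigner and β-ensembles," *J. Eur. Math. Soc.*, 2015.

[11] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, "Fixed energy universality for generalized Wigner matrices," *Commun. Pure Appl. Math.*, 2016.

[12] P. Bourgade, "Extreme gaps between eigenvalues of Wigner matrices," *J. Eur. Math. Soc.*, 2022.

[13] J. Baslingker, M. Krishnapur and M. Madiman, "Log-concavity in one-dimensional Coulomb gases and related ensembles," preprint, 2024.

[14] M. Krishnapur, B. Rider and B. Virág, "Universality of the stochastic Airy operator," *Commun. Pure Appl. Math.*, 2016; J. Ramírez, B. Rider and B. Virág, "Beta ensembles, stochastic Airy spectrum, and a diffusion," *J. Amer. Math. Soc.*, 2011.

[15] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities I," *J. Multivariate Anal.*, 1980.

[16] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, 1974; M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Stat.*, 2010; A. Saumard and J. Wellner, "Log-concavity and strong log-concavity: A review," *Stat. Surv.*, 2014.

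[17] H. Brascamp and E. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.
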